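# Approximate List-Decoding of XOR Codes up to the Johnson Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-XOR code maps $F\colon\Sigma\to\{-1,1\}$ to $F^k(y_1,\dots,y_k)=F(y_1)\cdots F(y_k)$. Suppose $k$ is constant and $G$ has correlation $\mu$ with $F^k$. Bogdanov, Sabin, and Vasudevan (SODA 2019) recover from $G$ a message that $\Omega(\mu^{1/k})$-correlates with $F$, with probability $\exp(-\tilde O(\mu^{-4/k}))$. They ask whether exponentially long lists are necessary.

We give a local decoder that reaches correlation $\mu^{2/k+\varepsilon}$ with a list of size $\mathrm{poly}(1/\mu)$, in time $\exp(O(\mu^{-\varepsilon}))$, for every $\varepsilon>0$. The exponent $2/k$ is optimal for every $k\ge2$. For even $k$ we also determine the list size above this threshold: correlation $\gamma$ takes lists of size $\exp\tilde\Theta(\gamma^2\mu^{-4/k})$.

The decoder follows from a theorem about arbitrary tensors. For every order-$k$ tensor $T$ of unit norm in dimension $d$, one can find in subexponential time polynomially many quadratic forms of unit norm whose maximum bounds $|\langle T,x^{\otimes k}\rangle|^{2/k}$ at every point $x$, up to a factor $O(d^{\varepsilon})$.

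## 1 Introduction

Yao's XOR lemma [Yao82] says that parities of independent copies of a hard function are much harder. In Levin's form [Lev87, GNW11], a predictor for $F^k$ with advantage $\mu$ yields a predictor for $F$ with advantage almost $\mu^{1/k}$. This reduction needs many values of $F$ as advice, so it says little about uniform algorithms. Reducing the advice is a list-decoding problem [STV01].

**Definition 1.** A message $F$ is *$\mu$-good* for $G\colon\Sigma^k\to\{-1,1\}$ if $\mathrm E[G\cdot F^k]\ge\mu$. A *$(\mu,\gamma)$ decoder* with success probability $p$ is given $G$ and outputs $\hat F\colon\Sigma\to\{-1,1\}$ such that, for each $\mu$-good $F$, $\mathrm E[F\hat F]\ge\gamma$ with probability at least $p$. It is *local* if $G$ is an oracle and $\hat F$ is an oracle circuit. The *list size* $\ell_k(\mu,\gamma)$ is the least $\ell$ such that, for all $\Sigma$ and $G$, some list of $\ell$ messages contains a $\gamma$-correlate of every $\mu$-good $F$.

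When $k$ is at least a large multiple of $\log 1/\mu$, Impagliazzo, Jaiswal, Kabanets, and Wigderson [IJKW10] decode in polynomial time. Recent work extends their decoder to arbitrary distributions [PT26] and constructs related codes of much higher rate [DHIP26]. In these results the number of message bits per codeword bit grows as $\mu$ shrinks.

For constant $k$ much less is known. Fixing all but one input of $G$ gives correlation $\mu$. Bogdanov, Sabin, and Vasudevan [BSV19] reach $\Omega(\mu^{1/k})$ with success probability $\exp(-\tilde O(\mu^{-4/k}))$, so producing a full list takes exponential time. Their application to sparse noisy linear equations has since been pursued by other methods [BRT25, TV25]. The coding question remained. We know of no earlier decoder that produces a list in time $\exp(\mu^{-o(1)})$ and reaches even $\mu^{0.99}$. The Johnson bound shows that a short list exists at correlation about $\mu^{2/k}$ [BSV19], but gives no way to find it.

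### 1.1 Our results

Throughout, $k\ge 2$ and $\varepsilon>0$ are constants on which asymptotic notation may depend, and $\mu\le1/2$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log1/\mu$.

**Theorem 2.** *There is a uniform local $(\mu,\Omega(\mu^{2/k+\varepsilon}))$ decoder with success probability $\mu^{O(1)}$. It makes $\mu^{-O(1)}$ queries, outputs a circuit of size $\mu^{-O(1)}\log|\Sigma|$, and runs in time $\exp(O(\mu^{-\varepsilon}))\log|\Sigma|$.*

This is an XOR lemma with logarithmic advice. It amplifies hardness from advantage $\gamma$ to $\gamma^{k/2-\varepsilon}$, at the cost of subexponential preprocessing. Theorem 4 below shows that the gap between $\gamma^{k/2}$ and Levin's $\gamma^k$ is unavoidable for decoders with short lists.

Theorem 2 follows from our main technical result. Norms of matrices and tensors are Frobenius norms unless marked otherwise.

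**Theorem 3.** *There is a deterministic algorithm that, given $T\in(\mathbb R^d)^{\otimes k}$ with $\|T\|\le1$, runs in time $\exp(O(d^\varepsilon))$ and outputs $d^{O(1)}$ matrices $U$ of unit norm such that*
$$|\langle T,x^{\otimes k}\rangle|^{2/k}\le O(d^{\varepsilon})\cdot\max_U|x^\top Ux|\qquad\text{for all }x\in\mathbb R^d.$$

Nothing is assumed about $T$. In contrast, robust decomposition algorithms such as [BKS15, MSS16] need $T$ to be close to a suitable sum of rank-one tensors. As far as we know, even the existence of these matrices is new.

Our last theorem answers the question on list size in [BSV19].

**Theorem 4.** *Let $\gamma\ge\mu^{2/k}$.*

1. *If $\gamma\le c\mu^{1/k}/\sqrt{\log1/\mu}$ for a small constant $c$, then $\log\ell_k(\mu,\gamma)=\tilde O(\gamma^2\mu^{-4/k})$.*
2. *If $k$ is even, then $\log\ell_k(\mu,\gamma)\ge\tilde\Omega(\gamma^2\mu^{-4/k})-O(\log1/\mu)$.*
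3. *If $k$ is odd, then $\log\ell_k(\mu,\gamma)\ge\tilde\Omega(\gamma\mu^{-2/k})-O(\log1/\mu)$.*

*The lower bounds also hold for $\log 1/p$, where $p$ is the success probability of any $(\mu,\gamma)$ decoder.*

**Other consequences.** Theorem 3 applies to worst-case sparse linear equations.

**Corollary 5.** *Given any $m$ equations modulo 2 on distinct $k$-sets of $n$ variables, a randomized algorithm running in time $\exp(O(n^\varepsilon))$ outputs $n^{O(1)}$ assignments with the following property. With high probability, every assignment that satisfies a $(1+\delta)/2$ fraction of the equations has correlation $\Omega((\delta^2m)^{1/k}/n^{1+\varepsilon})$ with one of them.*

For constant $\delta$ this beats random guessing once $m$ is polynomially larger than $n^{k/2}$, the threshold familiar from random instances.

### 1.2 Techniques

**When sampling is cheap.** If an order-$q$ tensor has correlation $\rho^q$ with a product, a variant of the product sampler of [BSV19] approximates one factor in time $\exp\tilde O(\rho^{-2})$. We want to replace $T$ by a tensor for which $\rho$ is nearly one.

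For an example, let $P_1,\dots,P_{d/m}$ project onto orthogonal $m$-dimensional subspaces, and let $T$ be proportional to $\sum_jP_j^{\otimes k/2}$. A unit vector $x$ in the $j$-th subspace has correlation at most $m^{-1/4}$ per factor, however large $k$ is. But $T$ is also a tensor whose factors are matrices. Its correlation with $(P_j/\sqrt m)^{\otimes k/2}$ is $\sqrt{m/d}$, which does not decay with the order. At high order the matrix $P_j$ is therefore cheap to find, and it is the quadratic form we want.

**An extremal argument.** To find such structure in general, we consider all projectors that can be computed from $T$ by constantly many linear-algebraic operations. We score a projector by how much of $x^{\otimes q}$ it captures relative to its rank. We then factor a nearly optimal projector into steps that each absorb one copy of $x$.

Two constructions, a ring and a cyclic shift, turn a step into new projectors. These cannot beat the optimum. As a result, parallel copies of some step produce a tensor $\Gamma$ that has nearly optimal correlation with $(xx^\top)^{\otimes q}$ and behaves like a mixture of products. The last property uses one substantial outside result, the recent weak multiplicativity of the injective norm [Mul26].

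Finally we decompose $\Gamma$ greedily, as in [FW56, FK99]. The residual is small and computable, so by optimality it cannot account for the correlation with $x$. One of the components must.

The strategy of playing an extremal object against its own modifications is modeled on arguments in additive combinatorics such as [GGMT25].

### 1.3 Organization

Section 2 proves Theorem 3. Section 3 derives Theorem 2 and Corollary 5. Section 4, which is independent of both, proves Theorem 4.

## 2 Bounding a tensor by quadratic forms

Let $H=\mathbb R^d$ and $M=\mathbb R^{d\times d}$. We identify $M^{\otimes q}$ with the matrices on $H^{\otimes q}$. For $R\in M^{\otimes q}$, let $\|R\|_{\rm inj}$ be the maximum of $\langle R,X_1\otimes\dots\otimes X_q\rangle$ over unit $X_i\in M$. We write $\mathrm{tr}_A$ for the partial trace over a factor $A$. Projectors are orthogonal, and a contraction is a matrix of operator norm at most one. The Schatten norms satisfy
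$$\|K\|_{1/\beta}\le\|K\|_{\rm op}^{1-2\beta}\|K\|^{2\beta}\qquad(0<\beta\le1/2).\tag{1}$$

Assume $\varepsilon\le1$, and set $\theta=\varepsilon/4$, $\kappa=\theta^3/3$, and $s=\lceil d^{2\theta}\rceil$. Tensor orders are always constants.

### 2.1 Finding almost-product components

**Lemma 6.** *Given $R\in M^{\otimes q}$ with $\|R\|\le1$, one can list in time $d^{O(s)}$ pairs $(i,U)$, with $U\in M$ of unit norm, such that the following holds. If unit $X_1,\dots,X_q$ satisfy $\langle R,\bigotimes X_i\rangle\ge v>0$ and $s\ge18v^{-2/q}$, then some pair has $|\langle U,X_i\rangle|\ge v^{1/q}/3$.*

*Proof.* Fix a 4-wise independent family of $d^{O(1)}$ sign vectors in $M$. Let $\mathcal G$ consist of all $g=\frac1s\sum_{l\le s}z_lh_l$, where the $h_l$ are in the family and the $z_l$ are integers with $|z_l|\le d+1$.

List all normalized nonzero fibers of $R$ along its first factor. Then recurse on the contraction $R(g)$ of that factor with $g$, for every $g\in\mathcal G$.

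Let $\rho=v^{1/q}/3$. If no normalized fiber has inner product at least $\rho$ with $\pm X_1$, then $\|R(X_1)\|\le\rho\|R\|$. In this case choose the $h_l$ independently at random, and let $z_l$ be an unbiased random rounding of $\langle h_l,X_1\rangle$ to an integer. Then $\mathrm E g=X_1$, and $\mathrm E[z_l^2\langle h_l,Y\rangle^2]\le4\|Y\|^2$ for every $Y$. Hence
$$\mathrm E\|R(g)\|^2\le(\rho^2+4/s)\|R\|^2\le(2\rho)^2\|R\|^2,$$
while $\mathrm E\langle R(g),\bigotimes_{i>1}X_i\rangle=\langle R,\bigotimes X_i\rangle$. So some $g$ multiplies the ratio of correlation to norm by at least $1/(2\rho)$. If this happened at all $q$ factors, the final ratio would be at least $v/(2\rho)^q>1$, which is impossible. □

An *almost product* is a tensor $\bigotimes_{i\in I}U_i\otimes R'\in M^{\otimes q}$ with $|I|\ge(1-\theta)q$, where the matrices $U_i$ and the tensor $R'$ on the other factors have unit norm. We call the $U_i$ its *factors*.

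**Lemma 7.** *Given $R\in M^{\otimes q}$ with $\|R\|\le1$, one can find in time $d^{O(s)}$ an almost product $V$ such that, for large $d$, $\|R\|_{\rm inj}\ge d^{-\kappa q}$ implies $\langle R,V\rangle\ge2d^{-\theta^2q}$.*

*Proof.* Start from $R_q=R$. Obtain $R_{j-1}$ by contracting $R_j$ with a pair $(i,U)$ from its list in Lemma 6, and stop at $j_0=\lfloor\theta q\rfloor$. The chosen matrices and $R_{j_0}/\|R_{j_0}\|$ form an almost product $V$ with $\langle R,V\rangle=\|R_{j_0}\|$. Try all choices and keep the best.

Let $v_j=\|R_j\|_{\rm inj}$, attained at $X_1,\dots,X_j$. By maximality, contracting $R_j$ with all of them except $X_i$ gives $v_jX_i$. So if $s\ge18v_j^{-2/j}$, some pair gives $v_{j-1}\ge v_j^{1+1/j}/3$. By induction, for $j\ge j_0$,
$$v_j=\Omega\big(v_q^{(q+1)/(j+1)}\big)=\Omega(d^{-2\theta^2q/3}).$$
For $j>j_0$ this gives $v_j^{-2/j}=O(d^{4\theta/3})$, so the condition on $s$ holds at every step. Finally, $\|R_{j_0}\|\ge v_{j_0}$. □

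**Procedure $\mathrm{Peel}(\Gamma)$**, for $\Gamma\in M^{\otimes q}$ with $\|\Gamma\|\le1$:

1. Set $\Lambda=d^{\theta^2q}$ and $\Omega=0$.
2. Let $R=\Gamma-\Omega$, and find $V$ by Lemma 7. If $\langle R,V\rangle<2/\Lambda$, return $R$.
3. Replace $\Omega$ by the point of the triangle $\mathrm{conv}\{0,\Omega,\Lambda V\}$ nearest to $\Gamma$, and go to step 2.

**Claim 8.** *Peel makes at most $4\Lambda^2$ updates. At the end, $\Omega/\Lambda$ is a convex combination of $0$ and the almost products found, $\|R\|\le1$, and $\|R\|^2\le\langle\Gamma,R\rangle$. For large $d$, also $\|R\|_{\rm inj}<d^{-\kappa q}$.*

*Proof.* The triangle contains $0$, so at all times $\|R\|\le1$ and $\langle R,\Omega\rangle\ge0$. Thus $\|R\|^2\le\langle\Gamma,R\rangle$ and $\langle R,\Omega\rangle\le1$. In step 3 we have $\langle R,\Lambda V-\Omega\rangle\ge1$ and $\|\Lambda V-\Omega\|\le2\Lambda$. Moving a fraction $1/(4\Lambda^2)$ of the way to $\Lambda V$ therefore lowers $\|R\|^2$ by at least $1/(4\Lambda^2)$. The last assertion follows from Lemma 7. □

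### 2.2 The algorithm and its rate function

A *program of length $L$* starts from $T$, the identity matrix, and the scalar $1$. It applies at most $L$ of the following instructions, where $j$ is an integer with $|j|\le L\log d$.

- Add two tensors, take a tensor product, permute indices, contract two indices, or multiply by $\pm2^j$.
- Given a symmetric matrix on some $H^{\otimes q}$, form the projector onto its eigenvalues in $(2^{j-1},2^j]$. We call this its *band of height $2^j$*.
- Given $\Gamma\in M^{\otimes q}$ with $\|\Gamma\|\le1$, form $\mathrm{Peel}(\Gamma)$.

**Algorithm $\mathcal A_L(T)$:** Run all programs of length $L$. Output $I/\sqrt d$ and all factors of the almost products found in calls to Peel.

For fixed $L$ there are $(\log d)^{O(1)}$ programs, and they produce tensors of constant order and norm $d^{O(1)}$. So $\mathcal A_L$ outputs $d^{O(1)}$ matrices in time $d^{O(s)}\le\exp(O(d^\varepsilon))$.

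We describe the analysis in exact arithmetic. It uses only that bands sum to the identity and satisfy the matrix inequalities stated below, and it tolerates errors of $2^{-d}$. Backward-stable eigendecompositions with $\mathrm{poly}(d)$ bits of precision therefore suffice.

We will show that there is an $L$ such that, for all $d\ge L$, all $T$, and all unit $x$, some output satisfies
$$|x^\top Ux|\ge d^{-\varepsilon}|\langle T,x^{\otimes k}\rangle|^{2/k}.\tag{2}$$
This implies Theorem 3, since both sides are homogeneous in $x$ and $I/\sqrt d$ handles $d<L$.

Suppose there is no such $L$. **For the rest of this section, fix for each $L$ a counterexample $(d,T,x)$ with $d\ge L$.** All objects are now sequences indexed by $L$. Fix a nonprincipal ultrafilter on the indices, so that all limits exist in $[-\infty,\infty]$. For a nonnegative sequence $a$ put
$$[a]=\lim\frac{\log a}{\log d},$$
and write $a\lesssim b$ if $[a]\le[b]$. Define $\omega$ by $[|\langle T,x^{\otimes k}\rangle|^{2/k}]=-\omega$. Since $I/\sqrt d$ violates (2), we have $0\le\omega\le1/2$.

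A sequence of tensors of fixed order is *explicit* if, for some constant $L_0$, almost all of its terms are computed by programs of length $L_0$. The choice of program may depend on $x$. Explicit sequences are closed under the instructions above with $j=O(\log d)$. In particular they are closed under matrix products and partial traces.

**Definition 9.** Let $\psi\in H^{\otimes j}$ be any sequence with $d^{-O(1)}\le\|\psi\|\le1$. Its *rate function* is
$$f_\psi(\beta)=\sup\ \frac{[\|\Pi\psi^{\otimes q}\|^2]-\beta[\mathrm{rank}\,\Pi]}{q},\qquad0<\beta\le1/2,$$
where the supremum is over $q\ge1$ and nonzero explicit projectors $\Pi$ on $H^{\otimes jq}$. Let $f=f_x$. A pair of reals $(u,v)$ is *admissible* if $u-\beta v\le f(\beta)$ for all $0<\beta\le1/2$.

Rate functions are finite and at most zero. The function $f$ is a supremum of affine functions with slopes in $[-1,0]$, so it is convex and nonincreasing. The projector onto $T$ is explicit, so
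$$f(1/2)\ge-\omega.\tag{3}$$

**Claim 10.** *For every explicit matrix $K$ on $H^{\otimes jq}$,*
$$[|\langle\psi^{\otimes q},K\psi^{\otimes q}\rangle|]\le[\|K\|_{1/\beta}]+qf_\psi(\beta).$$

*Proof.* We may assume that $K$ is symmetric and that the left side is finite. Eigenvalues of absolute value at most $d^{-c}$ are negligible for a large constant $c$. The rest lie in $O(\log d)$ bands of $K$ and $-K$. So one band $\Pi$, of height $h$, satisfies $|\langle\psi^{\otimes q},K\psi^{\otimes q}\rangle|\lesssim h\|\Pi\psi^{\otimes q}\|^2$. It is explicit, and $h(\mathrm{rank}\,\Pi)^\beta\le2\|K\|_{1/\beta}$. □

In what follows, $C$ and $A$ are tensor powers of $H$.

**Claim 11.** *Let $E$ be an explicit contraction on $C\otimes A$. Let $y,z$ have norm at most one and satisfy $\langle y,Ez\rangle\ge d^{-O(1)}$. Then $N=\mathrm{tr}_A(E^\top E)$ has a nonzero explicit band $\Pi$, of height $h$ with $[h]$ finite, such that $\langle y,E(\Pi\otimes I)z\rangle\gtrsim\langle y,Ez\rangle$. Moreover*
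$$\Pi N\Pi\preceq hI,\qquad N\succeq\tfrac h2\Pi,\qquad\mathrm{rank}\,\Pi\le2\|E\|^2/h.$$

*Proof.* Let $\Pi'$ project onto the eigenvalues of $N$ that are at most $d^{-c}$. Then $\|E(\Pi'\otimes I)\|^2=\mathrm{tr}(\Pi'N)\le d^{-c}\dim C$, which is negligible for large $c$. Take the best of the remaining $O(\log d)$ bands. The three inequalities hold for every band. □

### 2.3 Rings and tame tensors

Let $P$ be a matrix on $C\otimes A$ with
$$0\preceq P\preceq I,\qquad\mathrm{tr}_AP\preceq mI.\tag{4}$$
For a symmetric matrix $R$ on $A$, let $P(R)=\mathrm{tr}_A(P(I\otimes R))$. This is a symmetric matrix on $C$. The *ring* of $P$ is the matrix
$$K_N=\mathrm{tr}_C(P_1P_2\cdots P_N)$$
on $A^{\otimes N}$, where $P_i$ acts on $C$ and the $i$-th copy of $A$. It satisfies
$$\langle K_N,R^{\otimes N}\rangle=\mathrm{tr}\,P(R)^N,\qquad\|K_N\|_{\rm op}\le\dim C,\qquad\|K_N\|\le m^{N/2}\dim C.\tag{5}$$
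The first two statements are immediate. For the third, $\|K_N\|^2\le\dim C\cdot\mathrm{tr}(P_N\cdots P_2P_1^2P_2\cdots P_N)$. Trace out the copies of $A$ from first to last, using $\mathrm{tr}_AP^2\preceq mI$ each time.

**Claim 12.** *Let $A=H^{\otimes q}$, and let $P$ be explicit and satisfy (4). Let $\phi\in C$ be any unit vector, and put $w=\langle\phi\otimes x^{\otimes q},P(\phi\otimes x^{\otimes q})\rangle$. If $[w]$ and $[m]$ are finite, then $([w]/q,[m]/q)$ is admissible.*

*Proof.* For $R=(xx^\top)^{\otimes q}$, the matrix $P(R)$ is positive semidefinite and has an eigenvalue at least $w$. By (1), (5), and Claim 10,
$$N[w]\le[\dim C]+\beta N[m]+qNf(\beta).$$
This holds for every constant $N$. Divide by $qN$ and let $N$ grow. □

Call $\Gamma\in M^{\otimes q}$ *tame* if $\|\Gamma\|\le1$ and $\langle\Gamma,R\rangle\le2^q\|R\|_{\rm inj}^{1/2}$ whenever $\|R\|\le1$. By Claim 8, Peel leaves a small residual on a tame tensor.

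To construct tame tensors we use the following theorem. For a tensor $R$ with $q$ factors, let $\|R\|_{\mathbb C}$ be its largest absolute inner product with a product of complex unit vectors. Let $R^{\boxtimes N}$ denote $R^{\otimes N}$ viewed as a tensor with $q$ factors, the $i$-th of which consists of the $N$ copies of the $i$-th factor of $R$.

**Theorem 13** (Weak multiplicativity, [Mul26, Lemma 3.3]). *Every finite-dimensional tensor $R$ with $\|R\|=1$ satisfies $\lim_{N\to\infty}\|R^{\boxtimes N}\|_{\mathbb C}^{1/N}\le\|R\|_{\mathbb C}^{1/2}$.*

Equivalently, the regularized geometric entanglement of a pure state is at least half of its geometric entanglement.

**Lemma 14.** *Let $P$ satisfy (4) with $A=H$, and let $\Pi$ be a nonzero projector on $C^{\otimes q}$. If $t\ge m^{q/2}\,\mathrm{rank}\,\Pi$, then*
$$\Gamma=t^{-1}\,\mathrm{tr}_{C^{\otimes q}}\big((\Pi\otimes I)P^{\otimes q}(\Pi\otimes I)\big)$$
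*is tame.*

*Proof.* Fix one term of the sequence. We show that $\langle\Gamma,R\rangle\le(\|R\|_{\mathbb C}\|R\|)^{1/2}$ for all $R\in M^{\otimes q}$. Since $\Gamma$ is symmetric and transposition preserves both norms, we may assume that $R$ is symmetric.

Let $Z=P^{\otimes q}(R)$. Then $\langle\Gamma,R\rangle=t^{-1}\mathrm{tr}(\Pi Z)\le m^{-q/2}\|Z\|_{\rm op}$. The ring of $P^{\otimes q}$ is $K_N^{\otimes q}$, which is a product across the $q$ factors. So for even $N$, by (5),
$$\|Z\|_{\rm op}^N\le\mathrm{tr}\,Z^N=\langle K_N^{\otimes q},R^{\boxtimes N}\rangle\le(m^{N/2}\dim C)^q\,\|R^{\boxtimes N}\|_{\mathbb C}.$$
Taking $N$-th roots and applying Theorem 13 proves the inequality.

Setting $R=\Gamma$ gives $\|\Gamma\|\le1$. Splitting each complex factor into real and imaginary parts gives $\|R\|_{\mathbb C}\le2^{q/2}\|R\|_{\rm inj}$. □

### 2.4 Tame tensors attain the optimal rate

By Claim 10, no explicit tensor of unit norm has correlation exponent above $qf(1/2)$ with $(xx^\top)^{\otimes q}$. The main lemma says that tame tensors come arbitrarily close to this bound.

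**Lemma 15.** *For every $\eta>0$ there are $q$ and an explicit tame $\Gamma\in M^{\otimes q}$ with $\Gamma\succeq0$ and*
$$[\langle\Gamma,(xx^\top)^{\otimes q}\rangle]\ge q(f(1/2)-28\eta).$$

We first analyze a single step, which absorbs one copy of $x$.

**Claim 16.** *Let $B$ be an explicit contraction on $C\otimes H$ with $\mathrm{tr}_H(B^\top B)\preceq mI$, where $[m]$ is finite. Let $\|\phi\|\le1$, and suppose $\phi'=B(\phi\otimes x)$ has norm at least $d^{-O(1)}$. Fix $0<\alpha\le1/2$ and $\delta>0$, and let $g=f_{\phi'}(\alpha)-f_\phi(\alpha)$.*

*Then there are admissible pairs $(u_1,v_1)$ and $(u_2,v_2)$ with*
$$v_1\le[m],\qquad u_1-\alpha v_1\ge g-\delta,\qquad u_2-\alpha v_2\ge g-2\delta,$$
*and an explicit tame $\Gamma\succeq0$ in some $M^{\otimes q}$ with*
$$[\langle\Gamma,(xx^\top)^{\otimes q}\rangle]\ge q(u_2-v_2+v_1-[m]/2).$$

*Proof.* Choose $q$ and an explicit projector $Q$, of rank $D$, such that $W=\|Q\phi'^{\otimes q}\|^2$ satisfies
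$$[W]-\alpha[D]\ge q(f_{\phi'}(\alpha)-\delta).\tag{6}$$
Write $\mathbf C=C^{\otimes q}$ and $\mathbf A=H^{\otimes q}$. Put
$$z=\phi^{\otimes q}\otimes x^{\otimes q},\qquad E_0=QB^{\otimes q},\qquad y=Q\phi'^{\otimes q}/\sqrt W.$$
Then $\langle y,E_0z\rangle=\sqrt W$ and $\|E_0\|^2\le D$.

Apply Claim 11 twice. First take a band $\Pi_C$ of $\mathrm{tr}_{\mathbf A}(E_0^\top E_0)$, of height $h_C$, and let $E_1=E_0(\Pi_C\otimes I)$. Then take a band $\Pi_A$ of $\mathrm{tr}_{\mathbf C}(E_1^\top E_1)$, of height $h_A$, and let $E=E_1(I\otimes\Pi_A)$. Both $\langle y,E_1z\rangle$ and $\langle y,Ez\rangle$ are $\gtrsim\sqrt W$. The two bands have ranks at most $2D/h_C$ and $2D/h_A$.

Let $w_C=\|\Pi_C\phi^{\otimes q}\|^2$ and $w_A=\|\Pi_Ax^{\otimes q}\|^2$. Both are $\gtrsim W$. Define
$$(u_1,v_1)=\tfrac1q\big([W/w_C],[h_C]\big),\qquad(u_2,v_2)=\tfrac1q\big([w_A],[D/h_A]\big).$$

*The first pair.* It is admissible by Claim 12, applied to $E_1^\top E_1$ and the unit vector $\Pi_C\phi^{\otimes q}/\sqrt{w_C}$. Let $P=B^\top B$. Since $E_0^\top E_0\preceq P^{\otimes q}$, we have $h_C\le2m^q$, so $v_1\le[m]$. By Definition 9,
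$$[w_C]-\alpha[D/h_C]\le qf_\phi(\alpha).$$
Subtracting this from (6) gives $u_1-\alpha v_1\ge g-\delta$.

*The second pair.* It is admissible by Definition 9. To bound it from below we build a competitor to $Q$. On $(\mathbf C\otimes\mathbf A)^{\otimes N}$, let $S$ cyclically shift the $N$ copies of $\mathbf A$, and let
$$K=E^{\otimes N}S(E^\top)^{\otimes N}.$$
This is an explicit contraction.

View $Z=E^\top\phi'^{\otimes q}=\sqrt W\,E^\top y$ as a $\mathbf C\times\mathbf A$ matrix. It lies in the range of $\Pi_C\otimes\Pi_A$, and $\langle Z,z\rangle\gtrsim W$. Hence $\|Z\|_{\rm op}\gtrsim W/\sqrt{w_Cw_A}$, and
$$\langle\phi'^{\otimes qN},K\phi'^{\otimes qN}\rangle=\mathrm{tr}\,(ZZ^\top)^N\gtrsim\big(W^2/(w_Cw_A)\big)^N.\tag{7}$$

Next we bound $\|K\|$. The matrix $J=E^\top E$ satisfies $0\preceq J\preceq I$, $\mathrm{tr}_{\mathbf A}J\preceq h_CI$, and $\mathrm{tr}_{\mathbf C}J\preceq h_AI$. With indices taken modulo $N$,
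$$\|K\|^2=\mathrm{tr}\Big(\bigotimes_iJ_{\mathbf C_i\mathbf A_i}\cdot\bigotimes_iJ_{\mathbf C_i\mathbf A_{i+1}}\Big).$$
Both tensor products are positive semidefinite, so replacing $J_{\mathbf C_N\mathbf A_1}$ by the identity can only increase the trace. Now trace out $\mathbf A_1,\mathbf C_1,\mathbf A_2,\mathbf C_2,\dots,\mathbf A_N$ in this order. When a space is traced out, only one remaining copy of $J$ acts on it, and we bound its partial trace by $h_CI$ or $h_AI$. This gives
$$\|K\|^2\le h_C^Nh_A^{N-1}\dim\mathbf C.\tag{8}$$

Apply Claim 10 to $\phi'$ and $K$, using (1), (7), and (8). Divide by $N$ and let $N$ grow. Together with (6), this yields
$$2[W]-[w_C]-[w_A]-\alpha[h_Ch_A]\le qf_{\phi'}(\alpha)\le[W]-\alpha[D]+q\delta.$$
Rearranged, it says $u_2-\alpha v_2\ge u_1-\alpha v_1-\delta\ge g-2\delta$.

*The tensor.* Take $\Gamma$ from Lemma 14 with $\Pi=\Pi_C$, where $t$ is the least power of two that is at least $2m^{q/2}D/h_C$. It is explicit and tame, and
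$$t\,\Gamma\succeq\mathrm{tr}_{\mathbf C}(E_1^\top E_1)\succeq\tfrac{h_A}2\Pi_A.$$
So $\langle\Gamma,(xx^\top)^{\otimes q}\rangle\gtrsim w_A(h_A/D)\,h_C\,m^{-q/2}$, as claimed. □

*Proof of Lemma 15.* Since $f$ is convex, it is differentiable at some $\alpha\in(0,1/2)$ with $\alpha\ge1/2-\eta$. Let $\sigma=-f'(\alpha)\in[0,1]$. Choose $\tau>0$ such that $\alpha\pm\tau\in(0,1/2)$ and $f(\alpha\pm\tau)\le f(\alpha)\mp\tau\sigma+\tau\eta$. Set $\delta=\tau\eta$.

The *deficiency* of an admissible pair $(u,v)$ is $\Delta=f(\alpha)-(u-\alpha v)\ge0$. Admissibility at $\alpha\pm\tau$ gives
$$|v-\sigma|\le\eta+\Delta/\tau.\tag{9}$$

*Factoring a good projector.* Choose an explicit projector $\Pi_n$ on some $H^{\otimes n}$ for which the admissible pair $\frac1n([\|\Pi_nx^{\otimes n}\|^2],[\mathrm{rank}\,\Pi_n])$ has deficiency at most $\delta$. By (9), $[\mathrm{rank}\,\Pi_n]\le n(\sigma+2\eta)$.

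Let $y_n$ be the unit vector along $\Pi_nx^{\otimes n}$. For $i=n,\dots,1$, apply Claim 11 to $\langle y_i,\Pi_ix^{\otimes i}\rangle$, tracing out the last factor. Call the resulting band $\Pi_{i-1}$ and its height $m_i$. Let $y_{i-1}$ be the contraction of $\Pi_iy_i$ with $x$ in the last factor. The process ends with $\Pi_0=1$. Multiplying the rank bounds gives
$$\sum_i[m_i]\le[\mathrm{rank}\,\Pi_n]\le n(\sigma+2\eta).\tag{10}$$

Put $B_i=\Pi_i(\Pi_{i-1}\otimes I)$, so that $\mathrm{tr}_H(B_i^\top B_i)\preceq m_iI$. Put $\phi_0=1$ and $\phi_i=B_i(\phi_{i-1}\otimes x)$. Then $\phi_n$ lies in the range of $\Pi_n$, and by the choice of bands $\langle y_n,\phi_n\rangle=y_0\gtrsim\|\Pi_nx^{\otimes n}\|$. Hence $f_{\phi_n}(\alpha)\ge n(f(\alpha)-\delta)$, while $f_{\phi_0}=0$. So the numbers
$$\Delta_i=f(\alpha)-\big(f_{\phi_i}(\alpha)-f_{\phi_{i-1}}(\alpha)\big)$$
sum to at most $n\delta$.

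*Choosing a step.* Apply Claim 16 to $B_i$ with error tending to zero. Its first pair, together with (9), shows that for every $i$,
$$\Delta_i\ge0,\qquad[m_i]\ge\sigma-\eta-\Delta_i/\tau.$$
By (10) and averaging, some $i$ satisfies $[m_i]+2\Delta_i/\tau\le\sigma+4\eta$. For this $i$ it follows that $[m_i]\le\sigma+4\eta$ and $\Delta_i\le5\delta$.

Now apply Claim 16 to this $B_i$ with error $\delta$. Both pairs have deficiency at most $7\delta\le7\eta$. By (9), $v_1\ge\sigma-8\eta$ and $v_2\le\sigma+8\eta$. Therefore
$$\begin{aligned}u_2-v_2+v_1-[m_i]/2&\ge f(\alpha)-7\eta-(1-\alpha)(\sigma+8\eta)+(\sigma-8\eta)-(\sigma/2+2\eta)\\&\ge f(\alpha)-(1/2-\alpha)\sigma-25\eta\\&\ge f(1/2)-28\eta.\qquad\square\end{aligned}$$

### 2.5 Proof of Theorem 3

Take $\Gamma$ from Lemma 15 with $28\eta=\kappa/8$. Let $R=\mathrm{Peel}(\Gamma)=\Gamma-\Omega$, and write $X=(xx^\top)^{\otimes q}$. By Claim 8 and tameness,
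$$\|R\|^2\le\langle\Gamma,R\rangle\le2^qd^{-\kappa q/2}.$$
The residual $R$ is explicit, so Claim 10 gives $[|\langle R,X\rangle|]\le q(f(1/2)-\kappa/4)$. This is strictly below the exponent of $\langle\Gamma,X\rangle$. Hence $[|\langle\Omega,X\rangle|]\ge q(f(1/2)-\kappa/8)$.

By Claim 8 and (3), some almost product $V$ found by Peel then has
$$[|\langle V,X\rangle|]\ge-q(\omega+\kappa/8+\theta^2)\ge-q(\omega+2\theta^2).$$
The quantity $|\langle V,X\rangle|$ is at most the product of $|x^\top Ux|$ over the factors $U$ of $V$. There are at least $(1-\theta)q$ factors, so one of them satisfies
$$[|x^\top Ux|]\ge-\frac{\omega+2\theta^2}{1-\theta}\ge-\omega-\varepsilon/2.$$
Since $\Gamma$ is explicit, $\mathcal A_L$ outputs this factor for almost all $L$. It satisfies (2) for almost all $L$, contradicting the choice of the counterexamples. □

## 3 Approximately list-decoding the XOR code

Let $L^2(\Sigma)$ carry the uniform measure. A function $\Phi\colon\Sigma\to\mathbb R^d$ defines a linear map $\Phi h=\mathrm E_y[h(y)\Phi(y)]$ from $L^2(\Sigma)$ to $\mathbb R^d$. Call $\Phi$ a *sketch* if this map is a contraction and $\|\Phi(y)\|\le d$ for all $y$.

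### 3.1 Reducing the dimension

This step is the column sampling of Frieze, Kannan, and Vempala [FKV04].

**Lemma 17.** *In time $\mu^{-O(1)}\log|\Sigma|$ one can compute an oracle circuit for a function $\Phi$ of dimension $d=O(\mu^{-4})$, and a tensor $T$, such that the following holds with probability at least $0.9$. The function $\Phi$ is a sketch, $\|T\|\le1$, and every $\mu$-good $F$ satisfies $\langle T,(\Phi F)^{\otimes k}\rangle\ge\mu/4$.*

*Proof.* Let $G_i\colon L^2(\Sigma^{k-1})\to L^2(\Sigma)$ be the flattening of $G$ along coordinate $i$, and let $N=\frac1k\sum_iG_iG_i^\top$. Sample functions $g_1,\dots,g_d$ on $\Sigma$, each by choosing a random coordinate of $G$ and fixing all the others at random. Define $J\colon\mathbb R^d\to L^2(\Sigma)$ by $Je_j=g_j/\sqrt d$.

We have $\mathrm E\|JJ^\top-N\|^2\le1/d$. So with probability $0.99$, $\|JJ^\top-N\|\le\eta$, where $\eta=10/\sqrt d$. By sampling, find a symmetric matrix $A$ within $\eta$ of $J^\top J$, and set $\Phi=(A+2\eta I)^{-1/2}J^\top$. Since
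$$J^\top J+\eta I\preceq A+2\eta I\preceq J^\top J+3\eta I,$$
$\Phi$ is a sketch, and $R=I-\Phi^\top\Phi$ satisfies $0\preceq R\preceq3\eta(JJ^\top+3\eta I)^{-1}$. Also $G_iG_i^\top\preceq k(JJ^\top+\eta I)$. Hence
$$\|RG_i\|_{\rm op}^2\le\|G_i^\top RG_i\|_{\rm op}\le3k\eta.$$

Replace $F$ by $\Phi^\top\Phi F$ in $\mathrm E[G\cdot F^k]$, one coordinate at a time. The total change is at most $k\sqrt{3k\eta}$, which is at most $\mu/4$ for a suitable $d=O(\mu^{-4})$. So $\langle\Phi^{\otimes k}G,(\Phi F)^{\otimes k}\rangle\ge3\mu/4$. Estimate $\Phi^{\otimes k}G$ to within $\mu/4$ in norm by sampling, and let $T$ be half of the estimate. □

### 3.2 From a quadratic form to a message

The matrix $U$ may be concentrated on a small part of $\Sigma$. The next lemma shows that this costs only logarithmic factors. The Gaussian rounding in its proof is the one used for Grothendieck's inequality in [AN06].

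**Lemma 18.** *Let $\Phi$ be a sketch, $x=\Phi F$, $\|U\|\le1$, and $|x^\top Ux|\ge r$. From $\Phi$ and $U$ one can efficiently sample a circuit $\hat F$ such that $\mathrm E[F\hat F]\ge\rho/4$ with probability $\Omega(\rho^3/\log d)$, where $\rho=\Omega(r/\log^2d)$.*

*Proof.* We may assume $U$ is symmetric. Let $\nu(y)=\|U\Phi(y)\|$, so that $\mathrm E\nu^2\le1$. Partition $\Sigma$ into $S_0=\{\nu\le1\}$ and $O(\log d)$ sets $S_j=\{2^{j-1}<\nu\le2^j\}$. The vectors $x_j=\Phi(F1_{S_j})$ sum to $x$, and $\|x_j\|\le\Pr[S_j]^{1/2}\le2^{1-j}$. Some $i\le j$ satisfy $|x_j^\top Ux_i|\ge3\rho$.

Guess $i$, sample a standard Gaussian $g\in\mathbb R^d$, and let
$$h(y)=1_{S_i}(y)\,2^{-i}\nu(y)\,\mathrm{sign}\langle g,U\Phi(y)\rangle\in[-1,1].$$
The identity $\mathrm E_g[\|a\|\,\mathrm{sign}\langle g,a\rangle\,\langle g,b\rangle]=\sqrt{2/\pi}\,\langle a,b\rangle$ gives
$$\mathrm E_g\big[\mathrm E[Fh]\cdot\langle g,x_j\rangle\big]=\sqrt{2/\pi}\;2^{-i}x_j^\top Ux_i.$$
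Since $\|x_j\|\le2^{1-i}$, Cauchy–Schwarz yields $\mathrm E_g[\mathrm E[Fh]^2]\ge\rho^2$. The variable $\mathrm E[Fh]$ is symmetric and bounded by one, so it is at least $\rho/2$ with probability $\Omega(\rho^2)$.

Output $\hat F=\mathrm{sign}(h-b)$ for a uniform $b\in[-1,1]$. Then $\mathrm E_b\hat F=h$. So whenever $\mathrm E[Fh]\ge\rho/2$, the correlation of $\hat F$ is at least $\rho/4$ with probability at least $\rho/4$. □

*Proof of Theorem 2.* Compute $\Phi$ and $T$ by Lemma 17. Run Theorem 3 on $T$ with parameter $\varepsilon/5$, and pick one of its outputs $U$ at random. For each $\mu$-good $F$, with probability $\mu^{O(1)}$ the vector $x=\Phi F$ satisfies $|x^\top Ux|=\Omega(\mu^{2/k+4\varepsilon/5})$. Now apply Lemma 18. □

*Proof of Corollary 5.* Let $T\in(\mathbb R^n)^{\otimes k}$ have one entry $\pm m^{-1/2}$ for each equation, with sign given by its right-hand side. Let $\Sigma=[n]$ and $\Phi(y)=\sqrt n\,e_y$. An assignment $F$ as in the statement has $\langle T,(\Phi F)^{\otimes k}\rangle\ge\delta\sqrt m/n^{k/2}$.

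Apply Theorem 3 with parameter $\varepsilon/2$, and apply Lemma 18 to each output matrix $n^{O(1)}$ times. The output includes $I/\sqrt n$, so we may take $r\ge n^{-1/2}$. Each $F$ is then missed with probability at most $4^{-n}$, and a union bound finishes the proof. □

## 4 Bounds on list size

Let $r=\mu^{2/k}$, and call a message *good* if it is $\mu$-good.

### 4.1 The upper bound

We iterate a weighted Johnson bound.

**Claim 19.** *Let $\lambda\colon\Sigma\to[1,\infty)$ satisfy $\mathrm E\lambda\le4$. Every set $\mathcal F$ of good messages has a subset $\mathcal F'$ of size $O(\mu^{-2})$ such that each $F\in\mathcal F$ satisfies $|\mathrm E[FF'/\lambda]|\ge r/8$ for some $F'\in\mathcal F'$.*

*Proof.* Take a maximal subset $F_1,\dots,F_N$ whose distinct members satisfy $|\mathrm E[F_iF_j/\lambda]|<r/8$. It has the covering property, because $\mathrm E[1/\lambda]\ge1/4$. By Cauchy–Schwarz with weight $\lambda^{\otimes k}$,
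$$N^2\mu^2\le(\mathrm E\lambda)^k\sum_{i,j}\mathrm E[F_iF_j/\lambda]^k\le4^kN+N^2\mu^2/2^k.\qquad\square$$

*Proof of Theorem 4, part 1.* It suffices to list $[-1,1]$-valued functions. Thresholding each at $O(1/\gamma)$ equally spaced values gives messages and loses at most half of the correlation.

Let $\Lambda=\ln(4/\gamma)$, $p=\lceil(16\gamma\Lambda/r)^2\rceil$, and $\tau=p^{-1/2}$. The assumption on $\gamma$ gives $p\le2/\gamma^2$. Let $\psi(t)=\sqrt{1+t^2}$ and $\varphi=\mathrm{arsinh}$, so that $\varphi'=1/\psi$. Define $\lambda$ and $e$ by requiring, for both $z=\pm1$,
$$\varphi(t+\tau z)=\varphi(t)+\tau z/\lambda(t)+\tau^2e(t).$$
By the mean value theorem, $1\le\lambda\le\psi+1$ and $|e|\le1$.

We build a tree of depth $p$ whose nodes are functions $S\colon\Sigma\to\mathbb R$, with root $0$. At node $S$, add the functions
$$\pm\psi'(S),\qquad\pm e(S),\qquad\varphi(S)/\Lambda$$
to the list. Let $\mathcal F_S$ be the set of good messages that have correlation below $\gamma$ with all five. The children of $S$ are the functions $S\pm\tau F'$, where $F'$ ranges over the subset of $\mathcal F_S$ given by Claim 19 with weight $\lambda(S)$. Since $|S|\le\sqrt p$, all listed functions take values in $[-1,1]$.

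We check that the claim applies. Since $F'\in\mathcal F_S$ and $\psi''\le1$, each step raises $\mathrm E\psi(S)$ by at most $\tau\gamma+\tau^2/2$. So at every node $\mathrm E\psi(S)\le1+\sqrt2+1/2\le3$, and $\mathrm E\lambda(S)\le4$.

Suppose a good $F$ has correlation below $\gamma$ with the whole list. Then every internal node has a child at which $\mathrm E[F\varphi(S)]$ is larger by at least $\tau r/8-\tau^2\gamma$. Following such children leads to a leaf with
$$\mathrm E[F\varphi(S)]\ge\sqrt p\,r/8-\gamma\ge\gamma\Lambda,$$
a contradiction. The tree has $\mu^{-O(p)}$ nodes, and $p=\tilde O(\gamma^2\mu^{-4/k})$. □

### 4.2 The lower bounds

*Proof of Theorem 4, parts 2 and 3.* We may assume $\mu$ is small. We first define a random unit vector $w\in\mathbb R^n$ with
$$\|\mathrm Ew^{\otimes k}\|\ge n^{-k/4}/6\tag{11}$$
for which $p=\max_{\|u\|\le1}\Pr[\langle u,w\rangle\ge\gamma/2]$ is small.

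*Even $k$.* Let $w$ be uniform in $\{\pm n^{-1/2}\}^n$. Then $\langle I^{\otimes k/2},w^{\otimes k}\rangle=1$, which gives (11). By Hoeffding's inequality, $p\le e^{-\gamma^2n/8}$.

*Odd $k$.* Let $n=3N^2$ and $w=(a\otimes b,\,b\otimes c,\,c\otimes a)/\sqrt3$, where $a,b,c$ are independent and uniform in $\{\pm N^{-1/2}\}^N$. The cubic form $(X,Y,Z)\mapsto\mathrm{tr}(XYZ)$ is given by a tensor of norm $N^{3/2}$ and equals $3^{-3/2}$ at $w$. Tensoring with $I^{\otimes(k-3)/2}$ gives (11). Each $\langle u,w\rangle$ is a quadratic polynomial in independent signs, of $L^2$ norm at most $n^{-1/2}$. So $p=O(e^{-\Omega(\gamma\sqrt n)})$ by hypercontractivity [O'D14, Chapter 9].

*The messages.* Let $\Sigma=\{-1,1\}^n$ and $l_w(y)=\langle w,y\rangle/B$, where $B$ is a large constant times $\sqrt{\log n}$. Let $h_w$ be $l_w$ truncated to $[-1,1]$. By Hoeffding's inequality, $\|h_w-l_w\|_{L^2}\le n^{-k}$. Given $w$, choose the values $F(y)\in\{-1,1\}$ independently with means $h_w(y)$.

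*The received word.* Let $G$ be the sign of $\mathrm E_FF^k$. Then
$$\mathrm E_F\,\mathrm E[G\cdot F^k]=\|\mathrm E_FF^k\|_{L^1}\ge\|\mathrm E_wl_w^{\otimes k}\|_{L^1}-O(n^{-k}).$$
The error accounts for the truncation and for tuples with a repeated point. The function $\mathrm E_wl_w^{\otimes k}$ is a degree-$k$ polynomial of $L^2$ norm $B^{-k}\|\mathrm Ew^{\otimes k}\|$. By hypercontractivity, its $L^1$ norm is at least $e^{-k}$ times that. So by (11), the average correlation is at least $2\mu$ for some $n=\tilde\Theta(\mu^{-4/k})$. Hence $F$ is good with probability at least $\mu$.

*No message covers many others.* Fix $\hat F$ and let $u=\mathrm E[\hat F(y)y]$, so that $\|u\|\le1$. Then
$$\mathrm E[F\hat F]\le\langle u,w\rangle/B+n^{-k}+\mathrm E[\hat F(F-h_w)].$$
The last term exceeds $\gamma/4$ with probability at most $e^{-\gamma^22^n/32}$. Conditioned on being good, $F$ is therefore $\gamma$-correlated with $\hat F$ with probability at most $(p+e^{-\gamma^22^n/32})/\mu$. This quantity bounds both $1/\ell_k(\mu,\gamma)$ and the success probability of any decoder. □

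## 5 Open Questions

Our decoder does not run in polynomial time. The only subexponential step is Lemma 6. Can Theorem 3 be achieved in polynomial or quasipolynomial time? The program length $L$ comes from a compactness argument, so we also have no useful bound on how the constants depend on $k$ and $\varepsilon$.

For odd $k$, Theorem 4 locates the threshold $\mu^{2/k}$, but above it our bounds on $\log\ell_k$ differ quadratically. What is the true growth rate? For any $k$, can the lists in part 1 be found in time comparable to their length?
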